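# Exact Risk of a Wavelet Regression Estimator under Irregular Designs, for Complete or Twice Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hard thresholding, with at most $n^{1-\alpha}$ retained terms, in the orthonormal system of piecewise polynomials of degree $M$ built on a univariate random design. The response is bounded, and is either observed or twice censored with bounded inverse weights. The censoring laws are known, or are estimated under additional support conditions. Suppose that the regression function has $k$ polynomial pieces, $3\le k\le n^{1-\alpha}/\log^2n$, and that the design density varies by a factor of at most $B$. For every threshold, the worst-case squared $L_2$ risk is at least of order
$$\frac{k\log n}{n}\;b\,\log\Big(3+\frac{\log_+(n/k^2)}{b}\Big),$$
where $b=\min(\log 3B,\log n)$ if $M\ge1$ and $b=1$ if $M=0$. A universal threshold attains this order when the bases of the detail spaces are drawn at random. In particular, the distribution-free bound $k\log^2n/n$ is sharp for every $M\ge1$, even on step functions, and is not sharp for $M=0$.

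**Keywords:** non-parametric regression, orthogonal series estimates, hard thresholding, random design, lower bounds, twice censored data.

The regression function $m(x)=\mathbf E(Y|X=x)$ is the best predictor of $Y$ in mean square. In survival studies $Y$ is often seen only in part. In Model I of Patilea and Rolin (2006), it is censored on the right, and the result is then censored on the left. For this model Messaci (2010) studied local averaging estimators, and Kebabi, Laroussi and Messaci (2011) studied least squares estimators. Douas, Laroussi and Kharfouchi (2023) proposed a wavelet estimator and considered its $L_2$ consistency, without a rate. Their argument uses the system of Kohler (2003), described in [9, Chapter 18]. This empirical version of the multiwavelets of Alpert (1993) is meant to adapt both to the regression function and to the design.

The evidence for this adaptation is a count. For any design, a function with $k$ polynomial pieces has $O(k\log n)$ nonzero coefficients. Charging the squared threshold to each of them gives the penalty term of [7, Lemma 2.2] and, for complete data, the risk bound $k\log^2n/n$ of [9, 11]. For equidistant designs this bound goes back to Donoho and Johnstone (1994), and it is the one recorded for wavelet methods by Lin et al. (2016). Least squares with free knots needs only one logarithm; see Boysen et al. (2009). We know of no published result deciding whether the design-adapted system needs the second one.

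We show that it does exactly when $M\ge1$, and we determine how the risk depends on the irregularity of the design. The lower bound uses designs with thin regions, which place the coefficients of one jump just under the threshold at many consecutive levels. The upper bound uses the fluctuations of the order statistics, which shift the fine cells at random. The usefulness of shifts was observed by Coifman and Donoho (1995). A different gap between constants and higher degrees under general designs, concerning deviation probabilities, was found by Binev et al. (2007). Section 1 defines the estimator, Section 2 states the results, and Section 3 contains the proofs.

## 1. Model and recalls

### 1.1. Model

Let $X\in[0,1]$ have law $\mu$, and let $L,R\ge0$ be censoring variables. We observe $n$ independent copies of $(X,Z,A)$, where $Z=\max(\min(Y,R),L)$ and
$$A=\begin{cases}0&\text{if } L<Y\le R,\\ 1&\text{if } L<R<Y,\\ 2&\text{if } \min(Y,R)\le L.\end{cases}$$
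For a variable $V$, let $F_V$ be its distribution function, $S_V=1-F_V$, and $I_V$ the left end of its support. Fix $0<I<T$ and assume the following.

$H_1$: $(X,Y)$, $L$ and $R$ are independent, $\mu$ has no atoms, and $F_L,F_R$ are continuous on $(0,\infty)$.

$H_2$: $I\le Y\le T$ and $F_L(I)S_R(T)>0$.

Hypothesis $H_2$ replaces the support conditions of [7] and makes the weighted responses below unbiased. Complete data correspond to $L=0$, $R=\infty$.

### 1.2. Estimation and properties

Put $G=F_LS_R$. Following the weighting idea of [12], define
$$Y_i^*=1_{\{A_i=0\}}\frac{Z_i}{G(Z_i)},\qquad \hat Y_i=1_{\{A_i=0\}}\frac{Z_i}{\hat G(Z_i)},$$
where a ratio with zero denominator is zero. Then $\mathbf E(Y^*|X,Y)=Y$ and $0\le Y^*\le T^*:=T/(F_L(I)S_R(T))$.

Let $\hat F_{Z,a}$ be the empirical version of $F_{Z,a}(t)=\mathbf P(Z\le t,A=a)$, and let $\hat F_Z=\sum_a\hat F_{Z,a}$. The product-limit estimators of [15] are
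$$\hat F_n(t)=\prod_{s>t}\Big(1-\frac{\hat F_{Z,2}(ds)}{\hat F_Z(s)}\Big),\qquad \hat S_n(t)=\prod_{s\le t}\Big(1-\frac{\hat F_{Z,1}(ds)}{\hat F_n(s-)-\hat F_Z(s-)}\Big).$$

$H_3$: Either $\hat G=G$; or $\hat G=\hat F_n\hat S_n$, $I_L<I_R<I$, and $\mathbf P(Y=T)\ge p_0$ for a fixed $p_0\in(0,1/2]$.

An atom at $T$ arises, for instance, when $Y$ is a lifetime restricted to the horizon $T$.

### 1.3. Wavelet bases

Fix $M\ge0$ and $\alpha\in(0,1/2)$. All polynomials have degree at most $M$. Number the sample so that $X_1<\dots<X_n$. Split $\{1,\dots,n\}$ into its first $\lfloor n/2\rfloor$ elements and the rest, and repeat down to singletons. The resulting sets are the *cells*.

Put $s_j=n2^{-j}$. A cell $Q=(i,i']\cap\mathbb Z$ of depth $j$ has $\lfloor s_j\rfloor$ or $\lceil s_j\rceil$ elements. Its endpoints $i,i'$ are within $j$ of the corresponding multiples of $s_j$. Cutting $[0,1]$ between neighbouring design points associates an interval $J_Q$ with each cell.

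Identify a function with the vector of its values at the design points. Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_S$ for its restriction to the indices in $S$, and $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. Let $\Pi_Q$ be the orthogonal projection onto the vectors that are polynomial on $Q$ and zero elsewhere. If $Q$ has children $Q',Q''$, then
$$D_Q=\Pi_{Q'}+\Pi_{Q''}-\Pi_Q$$
projects onto the *detail space* of $Q$.

Choose an orthonormal basis of the global polynomials containing a constant vector, and an orthonormal basis of each detail space. These choices may use the design and independent randomization, but not the responses. We speak of *random bases* when each detail basis is uniformly distributed. For $M=0$ only signs are chosen, and they do not affect the estimator.

Multiply these $n$ vectors by $\sqrt n$ and extend them as piecewise polynomials $f_1,\dots,f_n$ on the corresponding intervals. Order the coefficients $\hat c_j=n^{-1}\sum_i\hat Y_if_j(X_i)$ by decreasing modulus, and put
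$$\tilde m_{n,r}=\sum_{j\le r}\hat c_{(j)}f_{(j)},\qquad m_{n,r}=\min\big(T,\max(0,\tilde m_{n,r})\big).$$
With $K_n=\lfloor n^{1-\alpha}\rfloor$, the estimator with threshold $\delta_n$ is
$$m_n=m_{n,\hat r},\qquad \hat r=\min\big(K_n,\#\{j:|\hat c_j|>\delta_n\}\big).$$
This is the series form of the estimator in [7, formulas (1), (11), (14)], truncated at $T$ instead of $\max_i Z_i$.

## 2. Results

Let $\mathcal P_k$ be the set of functions $[0,1]\to[0,T]$ with at most $k$ polynomial pieces. For $1\le B<\infty$, let $\mathcal M_B$ be the set of laws with a density $f$ on $[0,1]$ such that $\sup f\le B\inf f$. Let $\mathcal M_\infty$ contain all atomless laws. Denote by $\mathcal C(k,B)$ the set of laws of $(X,Y)$ satisfying $H_1$–$H_3$ with $m\in\mathcal P_k$ and $\mu\in\mathcal M_B$. Put
$$b=\begin{cases}1,&M=0,\\ \min(\log3B,\log n),&M\ge1,\end{cases}\qquad \Lambda=b\log\Big(3+\frac{\log_+(n/k^2)}b\Big).$$
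Throughout, $n$ is sufficiently large and $3\le k\le n^{1-\alpha}/\log^2n$. The constants $c,C$, and the meaning of "sufficiently large", do not depend on $k$, $B$, the bases or the law of $(X,Y)$.

**Theorem 2.1.** *Assume $H_1$–$H_3$, and let $1\le B\le\infty$.*

*(a) There is a law in $\mathcal C(k,B)$, depending on $n$, such that $m$ is a step function and, for every choice of bases,*
$$\mathbf E\min_{0\le r\le K_n}\|m_{n,r}-m\|_\mu^2\ge c\,\Lambda\,\frac{k\log n}n .$$

*(b) Let $\delta_n=c_\delta\sqrt{\log n/n}$ with a fixed $c_\delta\ge\max(1,4T^*)$. With random bases, for every $\mu\in\mathcal M_B$ and every $m$,*
$$\mathbf E\|m_n-m\|_\mu^2\le C\Big(\inf_{g\in\mathcal P_k}\|g-m\|_\mu^2+\Lambda\,\frac{k\log n}n\Big).$$
*With arbitrary bases the same holds with $\log n$ in place of $\Lambda$.*

Part (a) covers every threshold, even one chosen with knowledge of $m$. The estimator in (b) uses neither $k$ nor $B$. The following standard benchmark shows that $\Lambda$ is the price of the method.

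**Proposition 2.2.** *The minimax squared $L_2(\mu)$ risk over $\mathcal C(k,B)$ is of order $k\log n/n$.*

Three consequences follow.

1. For $M\ge1$ and any bases, the best worst-case risk over all designs is of order $k\log^2n/n$. A density ratio $B=n^\epsilon$, with any fixed $\epsilon>0$, already forces this order.
2. For $M=0$, the loss relative to the minimax risk is only $\log(3+\log_+(n/k^2))$, uniformly over all designs. Raising the degree therefore worsens the worst-case risk on step functions.
3. The estimator in (b) has minimax order if and only if $b=O(1)$ and $\sqrt n/k=O(1)$.

For $M\ge1$, prescribed deterministic bases and $B=n^{o(1)}$, the theorem only locates the factor between $\Lambda$ and $\log n$.

The proof rests on four lemmas. Write $\xi=Y^*-m$ and $\Delta=\hat Y-Y^*$ as vectors, and let $\nu(J)$ count the design points in $J$. Let $\mathcal E$ be the event that, for all intervals $J$ and all $1\le i<i+s\le n$,
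$$|\nu(J)-n\mu(J)|\le C\big(\sqrt{n\mu(J)\log n}+\log n\big),\qquad n\mu([X_i,X_{i+s}])\ge \tfrac13 s\,n^{-3/s}.\tag{1}$$
Then $\mathbf P(\mathcal E)\ge1-2/n$. For the first inequality, apply Bernstein's inequality to intervals whose ends are quantiles of order $i/n$. For the second, note that $s$ consecutive uniform spacings sum to at most $x$ with probability at most $\binom nsx^s$.

**Lemma 2.3.** $\mathbf E\min(\|\Delta\|^2,n)\le C$.

**Lemma 2.4.** *For $g\in\mathcal P_k$ put $\Sigma(\lambda)=\sum_Q\|D_Qg\|^21_{\{\|D_Qg\|\le\lambda\}}$. If $\mu\in\mathcal M_B$ and $\lambda^2\ge\log n$, then $\mathbf E\,1_{\mathcal E}\Sigma(\lambda)\le Ck\Lambda\lambda^2$.*

**Lemma 2.5.** *Put $\gamma=\alpha/10$. There are constants $c_0>0$ and $\gamma'\in(0,\gamma/4]$ with the following property, where $\lambda_0=c_0\sqrt{\log n}$. Let $\mu\in\mathcal M_{n^{\gamma'}}$ have constant density up to its first quartile. Let $Y\in\{I,T\}$ and $m=(I+T)/2+g$, where $g$ is a step function with at most $k$ pieces and*
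$$0\le g\le (T-I)/4,\qquad n\|g\|_\mu^2\le kn^\gamma/\log n.$$
*Suppose that $V\ge k$ and that, with probability at least a fixed positive constant,*
$$\sum_{|Q|\ge n^{8\gamma}}\|D_Qg\|^21_{\{\|D_Qg\|\le\lambda_0/2\}}\ge V.\tag{2}$$
*Then $\mathbf E\min_{r\le K_n}\|m_{n,r}-m\|_\mu^2\ge cV/n$.*

The last lemma concerns the thin regions. Let $M\ge1$ and $N\ge16$. We use the coordinate $u=n\mu([0,x])$ and specify a design by making $dx/du$ proportional to a function $\Theta(u)$. This function equals $1$ outside some disjoint *hollows*. A hollow of scale $\omega$ starting at $u_0$ is the interval $[u_0,u_0+N\omega]$, on which
$$\Theta(u)=\Big(\frac{1+N}w\Big)^{1+1/(2M)},\qquad w=1+\frac{u-u_0}\omega .$$
Such a design has density ratio at most $(1+N)^{3/2}$. The function
$$y=1-\frac{\int_{u_0}^u\Theta}{2M\omega(1+N)^{1+1/(2M)}}\tag{3}$$
is affine in $x$ and equals $w^{-1/(2M)}$ on the hollow. For a polynomial $p$, let $|p|_*$ be the maximum of $|p|$ over $0\le y\le1+N^{-1/2}$.

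**Lemma 2.6.** *Let $\omega\ge N\log^2n$, and let $S$ index the first $s\ge4\omega$ design points of the hollow. On $\mathcal E$, for every polynomial $p$,*
$$\|p\|_S^2\ge\omega\big(\log(s/\omega)-C\big)|p|_*^2,\qquad \|y^M\|_S^2\le\omega\big(\log(s/\omega)+C\big).$$

## 3. Proofs

We first record some facts valid on $\mathcal E$. Let $\varphi=\min(p^2,\tau^2)$ for a polynomial $p$ and $\tau>0$. Its superlevel sets consist of at most $M+1$ intervals. Integrating (1) over the levels gives, for every interval $J$,
$$n\int_J\varphi\,d\mu\le2\sum_{X_i\in J}\varphi(X_i)+C\log n\,\sup_J\varphi.\tag{4}$$
The same inequality holds with $n\int_J\varphi\,d\mu$ and the sum exchanged.

For $B<\infty$, let $\kappa$ denote quantities of the form $CB^C$, which may change from line to line. For $p(x)=\sum_rp_r(x-z)^r$ put
$$\|p\|_{z,j}^2=s_j\sum_rp_r^24^{-jr}.$$
This norm is deterministic, and $\|p\|_{z,j+1}^2\le\frac12\|p\|_{z,j}^2$.

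Fix $\epsilon>0$. Let $Q$ have depth $j$, let $z\in J_Q$, and let $S\subset Q$ consist of at least $\epsilon\log n$ consecutive indices. Then
$$\sup_{J_Q}|p|\le\kappa s_j^{-1/2}\|p\|_{z,j},\qquad \|p\|_S\ge\kappa^{-1}(|S|/s_j)^{M+1/2}\|p\|_{z,j}.\tag{5}$$
The first inequality holds because $J_Q$ has length at most $CB2^{-j}$. For the second, divide $S$ into $2M+1$ nearly equal consecutive groups. In each odd group choose the point where $|p|$ is least. At these $M+1$ points $|p|\le C\|p\|_S/\sqrt{|S|}$, and by (1) they are at least $c|S|/(Bn)$ apart. Lagrange interpolation gives the claim.

In particular,
$$\sup_{J_Q}p^2\le\kappa\|p\|_Q^2/|Q|.\tag{6}$$
By rescaling, $\kappa$ can be replaced by $C$ in (6) if the density is constant on $J_Q$.

Finally, if $|Q|\ge\epsilon\log n$ and a vector $f$ vanishes on the child $Q''$, then
$$\|D_Qf\|\le\|\Pi_{Q'}f\|\le\kappa\|D_Qf\|.\tag{7}$$
Indeed, $\|D_Qf\|^2=\|\Pi_{Q'}f\|^2-\|\Pi_Qf\|^2$, and (5) gives $\|\Pi_Qf\|\le\kappa\|\Pi_Qf\|_{Q''}=\kappa\|D_Qf\|_{Q''}$.

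When $M=0$, the transformation $x\mapsto\mu([0,x])$ reduces every design to the uniform one. In that case we take $B=1$.

**Proof of Lemma 2.3.** Only estimated weights need consideration. Put $\eta=\max_a\sup_t|\hat F_{Z,a}(t)-F_{Z,a}(t)|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbf E\eta^2\le C/n$.

By integration by parts and Duhamel's equation [8], the product-limit maps are Lipschitz in the supremum norm when variations are bounded and denominators stay away from zero. Here $F_Z(I-)=F_L(I)F_R(I)>0$, and on $[I,T]$,
$$F_L(t)-F_Z(t-)\ge p_0F_L(I)S_R(T).$$
Hence, for small $\eta$, both $\hat F_n$ and $\hat S_n/\hat S_n(I-)$ have error at most $C\eta$ on $[I,T]$, and so does $\hat F_n(I-)$.

Let $\hat F_W$ be the reverse product-limit estimator for $W=\min(Y,R)$. It satisfies $\hat F_Z=\hat F_n\hat F_W$ [15, Section 3]. No observation below $I$ has $A=0$, so the product defining $\hat S_n$ telescopes:
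$$\hat S_n(I-)=\frac{1-\hat F_Z(I-)/\hat F_n(I-)}{1-\hat F_W(0)}.$$
The numerator is within $C\eta$ of $S_R(I)$.

Given their number $n'$, the observations below $I$ form a left censored sample of $R$ conditioned on $R<I$. Its product-limit estimator at $I_R$ dominates $\hat F_W(0)$ and estimates zero. By [3], the supremum error of a Kaplan–Meier estimator, weighted by the censoring survival function, exceeds $x/\sqrt{n'}$ with probability at most $2.5\exp(-2x^2+Cx)$. Reversing time and using $F_L(I_R)>0$, we get
$$\mathbf E\hat F_W(0)^2\le C\,\mathbf E(1+n')^{-1}\le C/n.$$
Since $\min(\|\Delta\|^2,n)\le Cn(\eta+\hat F_W(0))^2$, the lemma follows. □

**Proof of Lemma 2.4.** Let $t_l$ be the knots of $g$, and let $\rho_l=\nu([0,t_l])$. Say that the cell $(i,i']$ *contains* $t_l$ if $i<\rho_l<i'$. A cell containing no knot has $D_Qg=0$. Thus $\Sigma(\lambda)\le Ck\lambda^2\log n$, and we may assume $B\le n$, so that $\log\kappa\le Cb$.

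Since $\|D_Qg\|^2\le T^2|Q|$, the depths with $s_j<\log n$ contribute at most $Ck\log n$. We ignore them from now on and work on $\mathcal E$.

The nonempty knot sets of cells are nested or disjoint, so there are at most $2k$ of them. The cells with a given knot set $\Gamma$ are nested. Remove the deepest one for each $\Gamma$, at a total cost of at most $2k\lambda^2$, and call the remaining cells the *chain* of $\Gamma$.

*Step 1: a representation along a chain.* Let $z$ be the first knot of $\Gamma$, and let $\rho,\rho'$ be the ranks of its first and last knots. Let $p_-,p_+$ be the polynomials of $g$ immediately to the left and right of $\Gamma$. Put
$$d=p_--p_+,\qquad y_j=\|d\|_{z,j}/\lambda.$$
For a fixed $\Gamma$ the $y_j$ are deterministic, and $y_{j+1}\le y_j/\sqrt2$.

A cell $Q$ of the chain has a child $Q'$ containing $\Gamma$. Call their common endpoint $e$ the *anchor* of $Q$. Subtract from $g$ whichever of $p_\pm$ agrees with it on the other child. The inner product on $Q$ of the result with a polynomial $p$ is
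$$\phi_e(p)=\phi(p)+\begin{cases}\ \ \sum_{e<i\le\rho}(dp)(X_i),&e<\rho,\\ -\sum_{\rho<i\le e}(dp)(X_i),&e>\rho,\end{cases}$$
where $\phi(p)=\sum_{\rho<i\le\rho'}((g-p_+)p)(X_i)$. Let $\|\cdot\|_j^*$ be the norm dual to $\|\cdot\|_{z,j}$. It grows by a factor of at least $\sqrt2$ at each depth. By (5) and (7), if $Q$ has depth $j$,
$$\kappa^{-1}\|\phi_e\|_j^*\le\|D_Qg\|\le\kappa\|\phi_e\|_j^*.\tag{8}$$

Call $Q$ *low* if $\|D_Qg\|\le\lambda$. Take two low cells of depths $j<j'$ with different anchors $e,e'$. The set $S$ of indices between the anchors is a nonempty union of cells of depth $j'$. By (5) and (8),
$$\kappa^{-1}(|S|/s_j)^{2M+1}\|d\|_{z,j}^2\le\|d\|_S^2=|\phi_e(d)-\phi_{e'}(d)|\le\kappa\lambda\|d\|_{z,j}.$$
Put $\vartheta=1/(4M+2)$. There is therefore a $\kappa_1=CB^C\ge3B$ such that $y_j>\kappa_1$ implies $|S|\le s_jy_j^{-\vartheta}/8$. In that case, since $s_{j'}\le2|S|$ and $|\rho-e'|\le2s_{j'}$,
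$$j'-j\ge\vartheta\log_2y_j,\qquad y_{j'}\le y_j^{1-\vartheta/2},\qquad 0<|\rho-e|\le s_jy_j^{-\vartheta}.\tag{9}$$

*Step 2: reduction to a count.* Consider the low cells with one given anchor, and let $j_2$ be their greatest depth. By (8), they satisfy $\|D_Qg\|^2\le\lambda^2\min(1,\kappa2^{j-j_2})$. Together they contribute at most $Cb\lambda^2$.

Next consider all low cells with $y_j\le\kappa_1$, and let $j_1,j_2$ be their least and greatest depths. The Cauchy–Schwarz inequality and (5) give $\|\phi_e-\phi\|_j^*\le\kappa\lambda y_j$. Hence $\|\phi\|_{j_2}^*\le\kappa\lambda$, and
$$\|D_Qg\|^2\le\lambda^2\min\big(1,\kappa2^{j-j_2}+\kappa2^{j_1-j}\big).$$
These cells also contribute at most $Cb\lambda^2$.

Call a low cell *critical* if $y_j>\kappa_1$ and the next low cell of its chain exists and has a different anchor. If $N_c$ is the total number of critical cells, we have proved
$$\Sigma(\lambda)\le Cb\lambda^2(k+N_c).\tag{10}$$

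Suppose a chain has $q\ge2$ critical cells within $w$ consecutive depths. The first two inequalities of (9), with $\log\kappa_1\ge b$, give $w\ge\vartheta b(1-\vartheta/2)^{1-q}$. Hence
$$q\le C\log(3+w/b).\tag{11}$$
Taking $w$ of order $\log n$ proves the lemma for $k\le n^{1/4}$.

*Step 3: many knots.* Let $k>n^{1/4}$. The rank $\rho_l$ is binomial, with variance $\sigma_l^2=nv_l(1-v_l)$, where $v_l=\mu([0,t_l])$. Classify each critical cell by its depth $j$ and its first knot $t_l$.

If $s_j>\sigma_l\sqrt n/k$, then $\min(v_l,1-v_l)\le2k^24^{-j}$. By (1), there are at most $C(1+\min(2^j,k^22^{-j}))$ such cells at depth $j$. Their total number is at most $C(k+\log n)\le Ck$.

If $\sigma_l<s_j\le\sigma_l\sqrt n/k$, apply (11) to each chain. This gives at most $Ck\Lambda/b$ cells.

It remains to treat $s_j\le\sigma_l$. The binomial law is unimodal, with largest mass at most $C/\sigma_l$. Consequently, a set of integers with gaps at least $s_j/2$ has probability at most $C/s_j+C/\sigma_l$. Summing over translates gives, whenever $s_j\le2\sigma_l$,
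$$\mathbf P\big(0<|\rho_l-e|\le x\text{ for some endpoint }e\text{ of depth }j\big)\le Cx/s_j.\tag{12}$$

Choose a constant $K$ such that on $\mathcal E$ all cells of depth $j$ have $\mu(J_Q)\le K2^{-j}$. At depth $j$, link neighbouring knots when the mass between them is at most $K2^{-j}$. As $j$ varies, the resulting clusters form a deterministic family of at most $2k$ sets. The knots contained in a cell belong to one cluster of its depth.

For each cluster, (9) and (12) bound the expected number of remaining critical cells with exactly that knot set by
$$C\sum_{j:\,y_j>\kappa_1}y_j^{-\vartheta}\le C.$$

Every other remaining cell contains a knot $t_{l'}$ linked to a neighbour that it does not contain. Let $\delta$ be the mass between these two knots. By (1), $\rho_{l'}$ is within $C(n\delta+\log n)$ of an endpoint. Also $\sigma_{l'}^2\ge s_j^2-Ks_j\ge s_j^2/4$, so (12) applies. Summing it over the depths with $s_j\ge\max(\log n,n\delta/K)$ gives a constant for each pair of neighbours.

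Thus $\mathbf E1_{\mathcal E}N_c\le Ck\Lambda/b$, and (10) completes the proof. □

**Proof of Lemma 2.5.** Write $f_\psi=\langle f,\psi\rangle$ for a unit basis vector $\psi$. Choose $\gamma'$ so small that every $\kappa$ below is at most $n^{\gamma/2}$. By Hoeffding's inequality, with probability at least $1-2/n$,
$$\max_\psi|\xi_\psi|\le T^*\sqrt{\log n}.\tag{13}$$
For any fixed $c_0$, Markov's inequality and Lemma 2.3 give $\|g\|^2\le kn^\gamma$ and $\|\Delta\|\le\lambda_0/4$ with probability tending to one. We intersect these events with $\mathcal E$.

*Step 1: the limit $K_n$ acts as a threshold.* Given the design, the $\xi_i$ are independent, centred and bounded, with variances at least $3(T-I)^2/16$. Hence $\mathbf P(\pm\xi_i\ge c_1|X_i)\ge c_1$ for some $c_1>0$.

Take a depth at which $|Q|\asymp\log n$ and $c_1^{|Q|}\ge n^{-\alpha/2}$. At least $cn/\log n$ of its cells lie to the left of the first quartile. Choose one basis vector $\psi$ for each. By (6), $\|\psi\|_\infty\le C/\sqrt{\log n}$, and so $\|\psi\|_1\ge c\sqrt{\log n}$.

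With conditional probability at least $n^{-\alpha/2}$, all the $\xi_i$ in the cell have modulus at least $c_1$ and signs that increase $|Y_\psi^*|$. Then $|Y^*_\psi|\ge c_1\|\psi\|_1\ge2\lambda_0$, provided $c_0$ is small. These events are conditionally independent, and $n^{1-\alpha/2}/\log n\gg K_n$.

Thus, with probability tending to one, the $K_n$ largest values of $|\hat Y_\psi|$ all exceed $\lambda_0$. Since $|Y^*_\psi|\le T^*\sqrt{|Q|}$, their cells have at least $\epsilon\log n$ elements for a fixed $\epsilon>0$.

*Step 2: the discarded signal.* For each cell,
$$\mathbf P(\|D_Q\xi\|>\lambda_0/4\,|\,X_1,\dots,X_n)\le C/\log n.$$
By Markov's inequality, outside an event of vanishing probability, the cells with $\|D_Q\xi\|\le\lambda_0/4$ carry at least half of the sum in (2). None of their coefficients is retained, for any $r\le K_n$. Let $v$ be the sum of $D_Qg$ over these cells. When (2) holds, (6) gives
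$$\|v\|^2\ge V/2,\qquad\|v\|_\infty\le\kappa\lambda_0n^{-4\gamma}\le n^{-3\gamma}.$$

All the preceding events hold together with probability bounded away from zero. On their intersection we bound the loss for every $r$. Note that (2) forces $V\le Ck\log^2n$.

For $r=0$ the loss is at least $I^2$. For $r\ge1$ the constant vector is retained, since its coefficient has order $\sqrt n$ and all others are $o(\sqrt n)$. The error $h=\tilde m_{n,r}-m$ then has coefficients $\xi_\psi+\Delta_\psi$ on retained vectors and $-g_\psi$ on the others. Since $m$ stays away from $0$ and $T$, we also have $|m_{n,r}-m|\ge\min(|h|,c)$.

*Step 3: $1\le r\le kn^\gamma$.* Here $\|h\|^2\le Ckn^\gamma\log n$. Put $\tau=n^{-\gamma}$ and $\Phi=\sum_i\min(h(X_i)^2,\tau^2)$. Then
$$\|v\|^2=-\langle h,v\rangle\le\|v\|\sqrt\Phi+\|v\|_\infty\|h\|^2/\tau=\|v\|\sqrt\Phi+o(k).$$
Hence $\Phi\ge V/8$. The function $h$ has at most $Ckn^\gamma$ pieces. The reverse form of (4) on each piece yields
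$$V/8\le2n\|m_{n,r}-m\|_\mu^2+Ckn^{-\gamma}\log n,$$
which is the required bound.

*Step 4: $r>kn^\gamma$.* At some depth, at least $ckn^\gamma/\log n$ cells carry a retained detail vector and have no knot in their interval. Each of them satisfies $\|h\|_Q\ge\lambda_0\ge1$.

Divide such a cell into cells $Q_0$ of a common depth, with sizes between $\epsilon\log n/8$ and $\epsilon\log n/2$. By Step 1, $h$ is a polynomial on each $J_{Q_0}$. Consider the convex hull of the design points of $Q_0$. By Markov's inequality for polynomials, $|h|$ is at least half its maximum over this hull on a subinterval of fixed relative length. By (1), this subinterval has mass at least $|Q_0|/(\kappa n)$. Therefore
$$n\int_{J_{Q_0}}(m_{n,r}-m)^2d\mu\ge\kappa^{-1}\min(\|h\|_{Q_0}^2,1).$$
Summing over $Q_0$ and $Q$ gives $n\|m_{n,r}-m\|_\mu^2\ge ckn^{\gamma/2}/\log n\ge V$. □

**Proof of Lemma 2.6.** On subintervals of the hollow, (1) gives $|\nu-n\mu|\le\omega$. Integrating over level sets, we obtain
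$$\|p\|_S^2=\omega\int_1^Up^2\,dw+O(\omega|p|_*^2),$$
where $2\le U\le1+N$ and $U\asymp s/\omega$. Since $y^{2M}=1/w$, the second assertion follows.

For the first, write $p=\beta_Mw^{-1/2}+p_1$, where $p_1=\sum_{r<M}\beta_rw^{-r/(2M)}$, and put $\beta^2=\sum_{r<M}\beta_r^2U^{1-r/M}$. Rescaling $[U/2,U]$ and using linear independence gives $\int_1^Up_1^2\,dw\ge c\beta^2$. Direct integration gives $|\int_1^Uw^{-1/2}p_1\,dw|\le C\beta$. Hence
$$\int_1^Up^2\,dw\ge\beta_M^2(\log U-C)+c\beta^2.$$
On the other hand,
$$|p|_*\le(1+C/\log U)|\beta_M|+C\beta U^{-1/(2M)}.$$
For large $U$, the Cauchy–Schwarz inequality yields $\int_1^Up^2\,dw\ge(\log U-C)|p|_*^2$. For bounded $U$ this is trivial after increasing $C$. □

**Proof of Theorem 2.1(a).** Call the case *irregular* if $M\ge1$ and $B$ exceeds a sufficiently large constant. Then let $N$ be the largest power of $16$ with $(1+N)^{3/2}\le\min(B,n^{\gamma'})$. In the remaining, *regular*, case take $N=16$ and omit all hollows below, so that the design is uniform. In both cases $\log N\asymp b$. Put $k'=\lfloor(k-1)/2\rfloor$.

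In the regular case, (6) and (7) show that for an initial segment $S$ of the left child of $Q$,
$$\|D_Q1_S\|^2\asymp|S|^2/|Q|.\tag{14}$$

We give two examples satisfying Lemma 2.5, working on $\mathcal E$. Positions refer to the coordinate $u$.

*First example.* Put $\omega=n^{8\gamma}$ and $u_i=n/2+3iN\omega$ for $1\le i\le k'$. These positions lie in $[n/2,3n/4]$. Start a hollow of scale $\omega$ at each $u_i$. Let $g=a$ on the intervals $(u_i-N\omega,u_i]$ and $g=0$ elsewhere.

The rank of the knot $u_i$ takes each integer value within $\sqrt n$ of $u_i$ with probability at least $c/\sqrt n$. The cells used in this example have size $o(\sqrt n)$. Any set of ranks occupying a fixed proportion of every such cell therefore has probability at least $c$.

In the regular case, use the depth with $2\omega\le s_j<4\omega$. Call a knot favourable if it lies in the middle third of the left child of its cell. By (14), that cell has $\|D_Qg\|^2\asymp a^2\omega$. Choose $a^2\omega$ to be a sufficiently small constant multiple of $\lambda_0^2$.

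In the irregular case, use the depths with $N^{1/4}\omega\le s_j\le N^{1/2}\omega$. Suppose that the knot $u_i$ lies in the middle third of such a cell $Q$. We claim that
$$\min_p\|g-p\|_Q^2=a^2\omega\big(\log(s_j/\omega)+O(1)\big).\tag{15}$$
By (3), the $s_-\ge|Q|/3$ points to the left of the knot satisfy $1\le y\le1+N^{-1/2}$. The choice $p=ay^M$ and Lemma 2.6 give the upper bound. For the lower bound put $\chi=\omega(\log(s_j/\omega)-C)>0$. The same lemma gives
$$\|g/a-p\|_Q^2\ge s_-(1-|p|_*)_+^2+\chi|p|_*^2\ge\chi-\chi^2/s_-.$$
Since $\chi^2/s_-\le C\omega$, this proves (15).

Fix a large integer $K$. Among the depths just specified, consider the pairs $j,j+K$ with $j$ a multiple of $K$. Their number is of order $\log N$. Call $(i,j)$ favourable if the knot $u_i$ lies in the middle third of its cell at both depths. The squared distances in (15) telescope. Thus the sum of $\|D_Qg\|^2$ over the cells of depths $j,\dots,j+K-1$ containing this knot is
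$$a^2\omega(K\log2+O(1))\in[a^2\omega K/2,\ a^2\omega K].$$
Choose $a^2\omega K=\lambda_0^2/4$. All these cells are then counted in (2).

In either case the expected proportion of favourable knots, or pairs, is at least $c$. That proportion is therefore at least $c/2$ with probability at least $c/2$. Moreover $a\to0$ and $n\|g\|_\mu^2\le CkN\log n$. Lemma 2.5 applies with
$$V=ck\log n\,\log N.\tag{16}$$

*Second example.* Let $\bar q$ be the largest positive integer such that
$$N^{4^{\bar q}}\le\min\big(n^{\gamma/2},\sqrt n/(32k)\big).$$
If there is none, then $\Lambda\le Cb$ and (16) suffices. Otherwise, maximality gives $\bar q\log N\ge c\Lambda$.

Choose $\ell\in[8\sqrt n,16\sqrt n)$ of the form $s_j$, and put
$$\ell_q=\ell N^{4^q},\qquad\omega_q=\ell_q^2/\ell,\qquad u_i=\frac n2+2i\ell_{\bar q}+\sum_{q=0}^{\bar q-1}\ell_q\quad(0\le i<k').$$
Let $g=a$ on the intervals $(u_i,u_i+\ell_{\bar q}]$ and $g=0$ elsewhere. For each $0\le q<\bar q$, start a hollow of scale $\omega_q$ at $u_i+\omega_q$. We have
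$$\omega_q\ge N\ell_q,\qquad N\omega_q\le\ell_{q+1}/N,\qquad\omega_{q+1}\ge N^6\omega_q,\qquad k\ell_{\bar q}\le n/2.$$
Thus the hollows are disjoint and the construction fits in $[n/2,n]$.

By the DKW inequality, with probability at least $1/2$, both $\mathcal E$ and $\sup_x|\nu([0,x])-n\mu([0,x])|\le\sqrt n$ hold. Fix $i$ and $q$, and consider the depths with $\omega_q\le s_j\le N\omega_q$. At each of them $u_i-\sum_{q'\le q}\ell_{q'}$ is a multiple of $s_j$.

The cells containing the knot $u_i$ at these depths therefore share their left endpoint. The set $S$ of indices between that endpoint and the knot satisfies $\ell_q/2\le|S|\le2\ell_q$. On each of these cells $g=a-a1_S$, and $S$ lies in the left child. Note that $|S|^2/\omega_q\asymp\ell$ for every $q$.

In the regular case take $s_j=\omega_q$. By (14), $\|D_Qg\|^2\asymp a^2\ell$.

In the irregular case take $N^{1/2}\omega_q\le s_j\le N\omega_q$. The cell ends inside the hollow of scale $\omega_q$. At most $2\omega_q$ of its points precede that hollow, and by (3) they satisfy
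$$1\le y\le1+N^{-1}+2N^{-6}\le1+N^{-1/2}.$$
Lemma 2.6, with $p=y^M$ for the lower estimate, gives
$$\|\Pi_Q1_S\|^2=\max_{p\ne0}\frac{\big(\sum_{l\in S}p(X_l)\big)^2}{\|p\|_Q^2}=\frac{|S|^2}{\omega_q\big(\log(s_j/\omega_q)+O(1)\big)}.$$
The successive differences of these quantities are the numbers $\|D_Qg\|^2/a^2$. Each is at most $C\ell/\log^2N$, and their sum is at least $c\ell/\log N$.

In both cases choose $a^2\ell=\epsilon\lambda_0^2\log^2N$ with a small constant $\epsilon$. All the cells just used are then counted in (2), and each pair $(i,q)$ contributes at least $c\lambda_0^2\log N$. Also $a\to0$ and $n\|g\|_\mu^2\le Ckn^{\gamma/2}\log^3n$. Lemma 2.5 applies with
$$V=ck\,\bar q\log N\,\log n\ge c'k\Lambda\log n.\qquad\square$$

**Proof of Theorem 2.1(b).** Fix $g\in\mathcal P_k$. Put $\lambda=\sqrt n\,\delta_n$, $\zeta=m-g+\Delta$ and $h=\tilde m_{n,\hat r}-g$. We work on the intersection of $\mathcal E$ and (13), where $|\xi_\psi|\le\lambda/4$. Its complement contributes $O(1/n)$ to the risk.

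The set $\mathcal S=\{\psi:g_\psi\ne0\}$ has at most $Ck\log n\le K_n/2$ elements. We use three observations.

- If $\psi$ is retained and $|g_\psi|\le\lambda/4$, then $|\zeta_\psi|\ge\lambda/2$ and $|\hat Y_\psi|\le2|\zeta_\psi|$.
- If $|\hat Y_\psi|\le\lambda$ and $|g_\psi|>2\lambda$, then $|g_\psi|\le3|\zeta_\psi|$.
- If some coefficient above the threshold is discarded, then at least $|\mathcal S|$ vectors outside $\mathcal S$ are retained. The sum of $\hat Y_\psi^2$ over the discarded members of $\mathcal S$ is then at most $4\|\zeta\|^2$.

Summing over the basis gives
$$\|h\|^2\le C\|\zeta\|^2+2\sum_{\psi\in\mathcal S}\xi_\psi^2+\Sigma',\qquad\Sigma'=\sum_\psi g_\psi^21_{\{|g_\psi|\le2\lambda\}}.\tag{17}$$
The noise term has expectation at most $Ck\log n$. For arbitrary bases, $\Sigma'\le Ck\log^2n$. For $M=0$, $\Sigma'\le4\lambda^2+\Sigma(2\lambda)$.

For $M\ge1$, a cell with at least $2M+2$ points has a detail space of dimension $M+1\ge2$. A uniform unit vector in that space satisfies $|g_\psi|\le2\lambda$ with probability at most $C\lambda/\|D_Qg\|$. Grouping cells by the dyadic size of $\|D_Qg\|$, we obtain for random bases
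$$\mathbf E(\Sigma'|X_1,\dots,X_n)\le Ck\log n+C\sum_{i\ge0}8^{-i}\Sigma(2^i\lambda).$$
For every $M$, Lemma 2.4 now gives $\mathbf E1_{\mathcal E}\Sigma'\le Ck\Lambda\log n$ with random bases.

We next pass to $L_2(\mu)$, using $|m_n-g|\le\min(|h|,T)$. We claim that
$$n\|m_n-g\|_\mu^2\le C\big(\|h\|^2+\|\zeta\|^2+kb\log n\big).\tag{18}$$
By the first observation, $h$ has at most $C(k\log n+\|\zeta\|^2/\lambda^2)$ pieces. If $b\ge c\log n$, applying (4) to each piece proves (18).

Otherwise choose a depth $j_0$ with $s_{j_0}\asymp\kappa\log n$, where $\kappa$ is as in (6). On a cell of this depth where $h$ is a polynomial, (6) bounds the last term of (4) by $C\|h\|_Q^2$.

On the other cells, breakpoints come from the knots of $g$ and from retained vectors of depth at least $j_0$. At most $4\|\zeta\|^2/\lambda^2$ of these vectors have $|g_\psi|\le\lambda/4$. The others belong to cells that contain a knot and have at least $\log n$ points, since $|g_\psi|\le T\sqrt{|Q|}$. Their number is at most $Ck\log\kappa\le Ckb$. Applying (4) to each resulting piece proves (18).

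Combine (17) and (18). Since the loss is bounded, $\|\Delta\|^2$ may be replaced by $\min(\|\Delta\|^2,n)$. Lemma 2.3, the identity $\mathbf E\|m-g\|^2=n\|m-g\|_\mu^2$ and the triangle inequality finish the proof. □

**Proof of Proposition 2.2.** Let $\hat f$ be a least squares fit to $\hat Y$ with at most $k$ polynomial pieces. Given the design, $\hat f-m$ lies in one of at most $n^k$ subspaces $\mathcal V$, each of dimension at most $2k(M+1)$. Comparing the fit with $m$ gives
$$\|\hat f-m\|\le2\|\Delta\|+2\max_{\mathcal V}\|\mathrm{proj}_{\mathcal V}\xi\|.$$
Hoeffding's inequality on nets of the unit spheres bounds the second moment of the maximum by $Ck\log n$. Truncate $\hat f$ to $[0,T]$ and apply (4) and Lemma 2.3. This proves the upper bound.

For the lower bound take the uniform design and $Y\in\{I,T\}$. Form $k'=\lfloor(k-1)/2\rfloor$ groups of $\lfloor n^\alpha\rfloor$ intervals, all disjoint and of length $\epsilon\log n/n$. Choose one interval in each group. Let $m=(I+T)/2+(T-I)/4$ on the chosen intervals and $m=(I+T)/2$ elsewhere.

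The Gilbert–Varshamov bound gives $\exp(ck\log n)$ choices that pairwise differ in at least half of the groups. Their squared distances are at least $c\epsilon k\log n/n$. The Kullback–Leibler divergences of the complete samples are at most $C\epsilon k\log n$, and censoring cannot increase them. For small $\epsilon$, Fano's inequality gives the result. □
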